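# Capacitated Covering with Shipping Costs in Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of opening sources in a directed network with hard arc capacities, so that all demand for a single commodity is met at minimum total opening and shipping cost. The problem contains minimum knapsack, single-demand facility location and single-item lot-sizing, and in general networks it is as hard to approximate as set cover. For networks that exclude a fixed minor, such as planar networks, we give a randomized LP-based algorithm with a performance guarantee of $O(\log^* n)$, where $n$ is the number of nodes and arcs. No capacity is violated, and the capacities, demands, opening costs and per-unit shipping costs are arbitrary. Earlier guarantees were logarithmic. Our guarantee becomes a constant when shipping is free. The result applies to lot-sizing in serial supply chains with any number of stages, provided that only production carries fixed charges.

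## 1 Introduction

Carnes & Shmoys [6], building on Carr, Fleischer, Leung & Phillips [7], used flow-cover inequalities to obtain 2-approximation algorithms for minimum knapsack, single-demand facility location and single-item lot-sizing. Each of these problems asks which sources to open in a network that is a star or a path with pendant nodes. The coefficients in the inequalities of [6] are defined by maximum flows, so they make sense in any network. This raises the question of which networks allow relaxations of this kind to remain strong. We show that it is enough to exclude a minor.

In the *capacitated source location problem* one is given a directed network $G=(V,E)$. Arc $e$ has a capacity $u_e$ and a per-unit shipping cost $c_e$, and node $v$ has a demand $d_v$. Each node $s$ in a set $F\subseteq V$ can be opened as a source at cost $w_s$. All data are nonnegative integers written in binary, and $n=|V|+|E|$. The goal is to open sources and send a flow from them that meets all demands, at minimum total cost. A source of limited capacity is modeled by a pendant node. Lot-sizing in a serial supply chain is the case of a grid, with one row per stage and one column per period.

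The problem contains set cover, so a guarantee of $o(\log n)$ for general networks is NP-hard [11]. The greedy analysis of Wolsey [21], and its extension to flow costs by Bar-Ilan, Kortsarz & Peleg [3], give guarantees that are logarithmic in $n$ and in the input numbers. We know of no better published bound for planar networks.

Better bounds are known in several other settings. Andreev et al. [2] treat undirected networks of bounded treewidth with equal opening costs and free shipping. Pál, Tardos & Wexler [19] and An, Singh & Svensson [1] obtain constant guarantees for metric facility location, where links are undirected and uncapacitated. Li [16] does so for single-stage multi-item lot-sizing. On planar graphs, Becker [4] and Lampis & Vasilakis [14] give approximation schemes for cardinality versions of capacitated domination and vertex cover. Weights matter here: in general graphs, they take vertex cover with hard capacities from a constant factor to set-cover hardness [9]. For weighted problems, the closest work uses the quasi-uniform sampling of Varadarajan [20] and Chan, Grant, Könemann & Sharpe [8]. Browne & Chang [5] recently applied it to uncapacitated covering by balls in planar graphs.

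Suppose that the underlying undirected graph of $G$ has no $K_h$ minor, where $h$ is fixed. Our main result, Theorem 2, is a randomized polynomial-time algorithm whose expected cost is $O(\log^* n)$ times the value of an LP relaxation. So every minor-closed class of networks either contains all graphs and is set-cover hard, or admits this guarantee. When shipping is free, the factor is a constant (Theorem 1). We do not know whether a constant is possible with shipping costs. The algorithms round LP solutions and are not primal-dual. Their constants and exponents are very large, and some depend on $h$.

There are two main ideas. With free shipping, we run a greedy algorithm that may treat a node as a free source whenever a few random sources would probably make a source there useless. The excluded minor bounds what the greedy algorithm pays, and it also lets us replace the free sources cheaply. With shipping costs, we find prices at the nodes that random sets of sources are likely to undercut. The optimal flows for a few such sets form a subnetwork in which every flow is fairly cheap and the flow-cover LP still has a cheap solution. Solving the free-shipping problem there reduces the ratio for the shipping cost from $\rho$ to $\mathrm{polylog}\,\rho$.

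Section 2 sets up the inequalities and the sampling that we use. Section 3 treats free shipping, and Section 4 adds shipping costs.

## 2 Flow-Cover Inequalities for Source Location

A *flow* is a vector $0\le x\le u$ whose *supply* $d_v+x(\delta^+(v))-x(\delta^-(v))$ is nonnegative at every node $v$. For $A\subseteq V$, let $D(A)$ be the least total supply outside $A$ in any flow. The set $A$ is *feasible* if $D(A)=0$, and we assume that $F$ is feasible. By the max-flow min-cut theorem, $D(A)=d(V)-g(A)$, where

$$g(A)=\min_{X\supseteq A}\varphi(X),\qquad \varphi(X)=d(X)+u(\delta^+(X)).$$

Both $\varphi$ and $g$ are submodular, and $g$ is monotone. Write $g(J\mid A)=g(A\cup J)-g(A)$.

We say that $A$ *spans* $v$ if $g(v\mid A)=0$. The set $\mathrm{cl}(A)$ of nodes spanned by $A$ is the largest minimizer of $\varphi$ among the supersets of $A$, and it grows with $A$. A set is *closed* if it equals its closure.

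When shipping is free, we use the relaxation

$$\begin{aligned}\mathrm{opt}_{FC}:=\min\ & w\cdot y && && \text{(FC-P)}\\ \text{s.t. } & \Lambda(A):=\sum_{s\in F}g(s\mid A)\,y_s\ge D(A) && \forall A\subseteq V && (1)\\ & y\ge0.\end{aligned}$$

The inequalities are valid by submodularity. They are Wolsey's inequalities [21], except that $A$ may contain nodes outside $F$. If demands sit on pendant nodes, they include the inequalities of [6] that have no flow variables. Submodularity also gives the following two facts.

**(F1)** If $y$ satisfies (1) for all $A\supseteq S$, where $S\subseteq F$, then setting $y_s=1$ for $s\in S$ gives a feasible solution. In particular, we may assume $y\le1$.

**(F2)** If $R\subseteq F$ is random and $\mathbb E\,D(A\cup R)\le(1-\alpha)D(A)$, then $y_s=\Pr[s\in R]/\alpha$ satisfies (1) for $A$.

We view $y$ as a measure. Source $s$ becomes an interval of *points* of total *mass* $y_s$, and each of these points acts as a copy of $s$ with cost $w_s$. A *sample* $Y(\tau)$ is a Poisson process with intensity $\tau y$. We use two standard facts [15]. The first is the Mecke formula

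$$\mathbb E\sum_{o\in Y(\tau)}f(o,Y(\tau)-o)=\tau\int\mathbb E f(o,Y(\tau))\,dy(o),$$

together with its version for tuples of distinct points. The second is the Poincaré inequality

$$\operatorname{Var}f(Y(\tau))\le\tau\int\mathbb E\big[f(Y(\tau)+o)-f(Y(\tau))\big]^2dy(o).$$

**Lemma 1.** *Let $B_0\subseteq B_1\subseteq\cdots$ be closed sets. There is a network on $V$ with nonnegative demands and the same function $\varphi$, in which no arc leaves any $B_i$ and every arc joins two nodes adjacent in $G$.*

*Proof.* Serve as much demand as possible from $B_0$. Then augment to serve as much as possible from $B_1$, and so on. After stage $i$, no residual arc leaves $B_i$ and all demand in $B_i$ is served. Later augmenting paths therefore avoid $B_i$. Take the residual network of the final flow $x$, and let the new demand at each node be its supply under $x$. For every $X$, this moves the amount $x(\delta^+(X))-x(\delta^-(X))$ from the capacity term of $\varphi(X)$ to the demand term. □

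Let $B$ be a closed set that no arc leaves, and let $W=V\setminus B$, so that $D(B)=d(W)$. A *packing* is a weighting of directed paths in $W$ that respects the arc capacities, with weight at most $d_v$ on the paths ending at $v$. Then $g(J\mid B)$ is the largest weight of a packing whose paths start in $J$.

The *exits* of a set $X\subseteq W$ are the arcs from $X$ to $W\setminus X$ and the nodes of $X$, where node $v$ has capacity $d_v$. Their total capacity is $\varphi(B\cup X)-\varphi(B)$. For $X=\mathrm{cl}(B\cup J)\setminus B$, this equals $g(J\mid B)$. A *run* of a path in $X$ is a maximal subpath inside $X$. Every run ends at an exit, so the weighted number of runs in a packing is at most the total exit capacity.

## 3 Minor-Free Source Location with Free Shipping

By a theorem of Mader [17], there is an integer $\kappa=\kappa(h)\ge1$ such that every simple graph with $N$ vertices and more than $\kappa N$ edges contains a subdivision of $K_{h^2}$. It follows that every simple graph with no $K_h$ minor has an orientation with out-degrees at most $\kappa$. Set

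$$\beta=250\kappa,\qquad\Delta=42\beta,\qquad\theta=\beta^{-\kappa}/100.$$

Let $P_j(A,v)$ be the probability that $Y(1)$ contains a set $J$ of at most $j$ points such that $A\cup J$ spans $v$. We can estimate $P_\kappa$ within $\theta/4$ in polynomial time. The error probability can be made exponentially small in the input length, so we ignore it.

**Algorithm 1:** Greedy with Free Nodes

```
A, P ← ∅
for i = 0, 1, 2, ... until A = V do
    λ_i ← Δ^i / d(V)
    while one of these rules applies do
        if λ_i g(s | A) > w_s for some s ∈ F then
            add s to A and to P
        else if some v ∉ A has estimated P_κ(A,v) ≥ 3θ/4 then
            add v to A                          /* v is a free node */
    B_i ← A
    if Λ(B_i) < D(B_i) then return this violated inequality
return P
```

The algorithm stops at the latest when $\lambda_i$ exceeds every opening cost. Each free node has $P_\kappa(A,v)\ge\theta/2$ when it is added. Each $B_i$ is closed, and

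$$g(s\mid B_i)\le w_s/\lambda_i\quad\forall s\in F,\qquad P_\kappa(B_i,v)\le\theta\quad\forall v\notin B_i.\tag{2}$$

**Lemma 2.** *If Algorithm 1 returns $P$, then $w(P)\le1+2\Delta\kappa\beta\,w\cdot y$.*

*Proof.* Let $D_i=D(B_i)$, $\Lambda_i=\Lambda(B_i)$ and $\mathcal D=\sum_i\lambda_iD_i$. Iteration 0 pays at most 1, and iteration $i+1$ pays at most $\lambda_{i+1}D_i$. So it suffices to show that $\mathcal D\le2\kappa\beta\,w\cdot y$.

Apply Lemma 1, and define

$$W_i=V\setminus B_i,\qquad U_i=W_i\setminus W_{i+1},\qquad \mathrm{cl}_i(J)=\mathrm{cl}(B_i\cup J)\setminus B_i.$$

For $v\in W_i$, condition (2) gives

$$y\{o:v\in\mathrm{cl}_i(o)\}\le2\theta,\qquad \Pr[\exists J\subseteq Y(\beta):|J|\le\kappa,\ v\in\mathrm{cl}_i(J)]\le0.01.\tag{3}$$

The second bound follows by keeping each point of $Y(\beta)$ with probability $1/\beta$.

*Regular paths.* For each $i$ and each point $o\in W_i$, fix a packing in $W_i$ of weight $g(o\mid B_i)$ whose paths start at $o$. We call these the *$i$-paths* of $o$. Integrated over $o$, their total weight is $\Lambda_i$.

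The nodes of an $i$-path that lie in $W_{i+1}$ form an initial segment, its *approach*. The remaining nodes lie in $U_i$. An $i$-path of $o$ is *absorbed* if it starts in $W_{i+1}$, ends in $U_i$, and has its approach inside $\mathrm{cl}_{i+1}(o)$. For such a path $\gamma$, let $N(\gamma)$ be the set of points $o'$ for which $\mathrm{cl}_{i+1}(o')$ meets the approach. An absorbed path is *regular* if $y(N(\gamma))\le1/(10\beta)$. Let $r_i$ be the total weight of the regular $i$-paths. The other $i$-paths are of three kinds.

- Some start in $U_i$. Multiplied by $\lambda_i$ and summed over $i$, their weight is at most $w\cdot y$, by (2).
- Some start at a point $o\in W_{i+1}$ and are not absorbed. Such a path uses an exit of $\mathrm{cl}_{i+1}(o)$ in $W_{i+1}$. Their total weight is thus at most $\Lambda_{i+1}$.
- Some are absorbed but not regular. By (3), the absorbed paths put total weight at most $2\theta u_e\le u_e$ on each arc $e$ inside $W_{i+1}$. For every $o'\in N(\gamma)$, except for a set of mass at most $2\theta$, the last node of the approach lies outside $\mathrm{cl}_{i+1}(o')$. In that case $\gamma$ uses an exit arc of $\mathrm{cl}_{i+1}(o')$. So the integral of $(y(N(\gamma))-2\theta)^+$ over the absorbed paths is at most $\Lambda_{i+1}$. Since $2\theta\le1/(20\beta)$, paths of this kind have weight at most $20\beta\Lambda_{i+1}$.

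Using $\Delta=42\beta$ and $\Lambda_i\ge D_i$, we obtain

$$\sum_i\lambda_ir_i\ge\mathcal D/2-w\cdot y.\tag{4}$$

*Cells and hubs.* Let $T(o)$ be the union of the approaches of all regular paths of $o$, over all iterations. A node of $T(o)\cap U_i$ comes from a $j$-path with $j<i$. Hence $T(o)\cap U_i\subseteq\mathrm{cl}_i(o)$.

Let $R=Y(\beta)$. The *cell* of $o\in R$ is the union of the approaches of those regular paths $\gamma$ of $o$ for which $N(\gamma)$ misses $R-o$. A nonempty cell is connected.

Distinct cells are disjoint. Indeed, suppose that the approach of a regular $i$-path $\gamma$ shares a node with the approach of a regular $j$-path of $o'$, where $j\le i$. This node lies in $\mathrm{cl}_{j+1}(o')\cap W_{i+1}\subseteq\mathrm{cl}_{i+1}(o')$, so $o'\in N(\gamma)$.

The *hubs* of $U_i$ are the undirected components that remain of $G[U_i]$ after all cells are deleted. The bipartite adjacency graph between the cells and the hubs of all the $U_i$ is a minor of $G$. Orient it with out-degrees at most $\kappa$. For a hub $\Gamma$, let $J(\Gamma)\subseteq R$ be its out-neighbors and $I(\Gamma)\subseteq R$ its in-neighbors. Let $\omega_i(R)$ be the sum of $w(I(\Gamma))$ over the hubs of $U_i$. Then

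$$|J(\Gamma)|\le\kappa,\qquad\mathbb E\sum_i\omega_i(R)\le\kappa\beta\,w\cdot y.\tag{5}$$

*A small cut.* Let $X_i$ consist of the nodes of $U_i$ that lie in a cell, or in $\Gamma\cap\mathrm{cl}_i(J(\Gamma))$, or in $\mathrm{cl}_i(o)$ with $o\in I(\Gamma)$. Here $\Gamma$ ranges over the hubs of $U_i$. By (3), each fixed node lies in $X_i$ with probability at most $0.01$. Let $E_i$ be the set of arcs from $X_i$ to $U_i\setminus X_i$. We claim that

$$u(E_i)\le D_i+2\omega_i(R)/\lambda_i.\tag{6}$$

By (2), the arcs of $E_i$ that leave some $\mathrm{cl}_i(o)$ with $o\in I(\Gamma)$ have total capacity at most $\omega_i(R)/\lambda_i$. Every other arc of $E_i$ goes from $Q=\mathrm{cl}_i(J(\Gamma))$ to $\Gamma\setminus Q$, for some hub $\Gamma$.

Compare $Q$ with $Q'=Q\cup\Gamma\cup\bigcup_{o\in I(\Gamma)}\mathrm{cl}_i(o)$. An arc that leaves $\Gamma$ within $W_i$ enters an adjacent cell inside $U_i$, so it stays in $Q'$. Since $B_i\cup Q$ is closed, the exit capacity of $Q'$ is at least that of $Q$. Therefore the arcs from $Q$ to $\Gamma\setminus Q$ have capacity at most $d(\Gamma)+\sum_{o\in I(\Gamma)}g(o\mid B_i)$. Summing over the hubs proves (6).

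*Stopping the paths.* A point $o'$ *touches* a set of nodes if $T(o')$ meets it. By (3), each node of $U_i$ is touched by mass at most $2\theta$. Let $\gamma$ be a regular $i$-path.

If $\gamma\cap U_i$ is touched by mass less than $1/\beta$, we call it the *stem* of $\gamma$, and we say that $\gamma$ *stops* at its last node.

Otherwise, the stem is the shortest initial segment of $\gamma\cap U_i$ that is touched by mass at least $1/\beta$. If the stem contains an arc of $E_i$, then $\gamma$ stops at the tail of the first such arc. To bound the probability of this, fix a set of touching points of mass exactly $1/\beta$. For each of them, fix a regular path whose approach meets the stem. With probability $1/e$, the sample $R$ has exactly one point in this set. Given that point, the approach of its chosen path is in its cell with probability at least $e^{-0.1}$. If in addition the last node of the stem is not in $X_i$, then $\gamma$ stops.

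So every regular path stops with probability at least $e^{-1.1}-0.01\ge0.3$. Its stem is touched by mass at most $2/\beta$.

*Counting.* Take an independent sample $R'=Y(\beta)$, with its own cells and hubs. Count a stopped path $\gamma$ of $o\in R'$ if no point of $R'-o$ lies in $N(\gamma)$ or touches the stem. By the Mecke formula, the counted $i$-paths have expected weight at least $0.3e^{-2.1}\beta r_i\ge9\kappa r_i$.

A counted path of $o$ stops in the cell of $o$ or in a hub adjacent to that cell. The paths of $o$ that stop at a node $v$ have weight at most $d_v+u(E_i\cap\delta^+(v))$. We use this bound for the cell of $o$ and for hubs with $o\in J(\Gamma)$. For hubs with $o\in I(\Gamma)$ we use the bound $w_o/\lambda_i$. So the counted $i$-paths have weight at most $\kappa(D_i+u(E_i))+\omega_i(R')/\lambda_i$. By (5) and (6),

$$9\kappa\sum_i\lambda_ir_i\le2\kappa\mathcal D+3\kappa^2\beta\,w\cdot y.$$

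Together with (4), this gives $\mathcal D\le2\kappa\beta\,w\cdot y$. □

It remains to pay for the free nodes. A *chain* is a list of pairs $(A_k,v_k)$ with $A_1\subseteq A_2\subseteq\cdots\subseteq V$. Fix a chain, a sample $Z$, a set $H$ and a threshold $\xi>0$. Let $Q_k$ be the set of points $o$ such that $A_k\cup H+o$ spans $v_k$. A point $r$ is *responsible* if, for some $k$,

- $r\in Q_k$,
- $A_k\cup H\cup Z$ does not span $v_k$, and
- the points of $Q_k$ that cost at least $w_r$ have mass at least $\xi$.

The next lemma plays the role of shallow-cell counting in [8, 20]. Its proof is in the style of Clarkson & Shor [10].

**Lemma 3.** *If $Z=Y(\tau)$, then the integral of $w$ over the responsible points has expectation at most $2\kappa\,w\cdot y/(\tau\xi)$.*

*Proof.* Absorb $H$ into the sets $A_k$. Given a finite set $Z'$ of points, join $r,o\in Z'$ by an edge if, for some $k$, both lie in $Q_k$ and $v_k$ is not in $B=\mathrm{cl}(A_k\cup(Z'-r-o))$. We first show that there are at most $\kappa|Z'|$ edges.

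Fix an edge and its index $k$. Let $X=\mathrm{cl}(A_k+r)$, and let $\Gamma$ be the undirected component of $G[X\setminus B]$ that contains $v_k$. If $r\notin\Gamma$, then

$$0\ge\varphi(X)-\varphi(X\setminus\Gamma)=\varphi((X\cap B)\cup\Gamma)-\varphi(X\cap B)\ge\varphi(B\cup\Gamma)-\varphi(B).$$

This is impossible because $B$ is closed. The same argument applies to $o$. So the edge has a connected *region* that contains $r$ and $o$, lies in $\mathrm{cl}(A_k+r)\cup\mathrm{cl}(A_k+o)$, and avoids $B$. Two edges with no common endpoint have disjoint regions, since the region of the one with the smaller index lies in the set $B$ of the other.

If there were more than $\kappa|Z'|$ edges, there would be a subdivision of $K_h$ with at least two inner vertices on each path. For each branch vertex, unite the regions of its incident edges. For each path, unite the regions of its inner edges. The $h$ sets of the first kind are connected and disjoint. Each set of the second kind is connected, meets the two appropriate sets of the first kind, and avoids all the other sets. This gives a $K_h$ minor of $G$, a contradiction.

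Now fix $t>0$. Let $M_t$ be the mass of the points that cost at least $t$, and let $Z_t$ be the part of $Z$ among them. Call such a point *$t$-exposed* if it lies in some $Q_k$ that has mass at least $\xi$ among these points, where $A_k\cup Z_t$ does not span $v_k$. Count the ordered adjacent pairs of $Z_t$ by the Mecke formula. This gives

$$\tau^2\xi\,\mathbb E\,y\{t\text{-exposed points}\}\le2\kappa\tau M_t.$$

A responsible point $r$ is $t$-exposed for every $t\le w_r$. Since $\int M_t\,dt=w\cdot y$, integrating over $t$ proves the lemma. □

A free node may need up to $\kappa$ sources. We reduce this number one at a time.

**Lemma 4.** *For every $j\ge1$ and $\alpha,\delta\in(0,1)$ there are $\tau,\alpha'>0$, depending only on $j,\alpha,\delta,h$, with the following property. Suppose that a chain has $P_j(A_k,v_k)\ge\alpha$ for all $k$, and let $Z=Y(\tau)$. Then there is a random set $R\subseteq F$, which may depend on $Z$, such that $\mathbb E\,w(R)\le\delta\,w\cdot y$ and, for every $k$ and every outcome of $Z$,*

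$$\Pr\big[P_{j-1}(A_k\cup Z\cup R,v_k)\ge\alpha'\ \big|\ Z\big]\ge1/2.$$

*Proof.* Set

$$\varepsilon=\min\{\delta/2,1/(2j)\},\qquad\eta=\varepsilon\alpha/32,\qquad q=\alpha\varepsilon^j/(4j),\qquad m=\lceil4/q\rceil.$$

Let $H=Y(\varepsilon/m)$, and let $H^+=Y(\varepsilon)$ be a union of $m$ independent copies of $H$. Define responsibility with the threshold $\xi=q\alpha/4$. Given $Z$, let $M$ be the set of points that are responsible with probability at least $\zeta$ over $H$. The constant $\zeta>0$ is chosen below, independently of $\tau$.

Let $R$ be the union of $H^+$ and an independent sample of rate $16/(q^2\alpha)$ restricted to $M$. By Lemma 3, we have $\mathbb E\,w(R)\le\delta\,w\cdot y$ when $\tau$ is large enough.

Fix $Z$ and $(A,v)=(A_k,v_k)$. We may assume that $A$ does not span $v$. A *witness* is a set $J$ of at most $j$ points such that $A\cup J$ spans $v$. Let $T=\{o:P_{j-1}(A+o,v)\ge\eta\}$. We take $\alpha'\le\eta$, so it is enough for $R$ to meet $T$.

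*Case 1: $y(T)\ge1/\varepsilon$.* Then $H^+$ meets $T$ with probability at least $1-1/e$.

*Case 2: with probability at least $\alpha/2$, the sample $Y(1)$ contains a witness that is not inside $T$.* Let $f(H^+)$ be the probability, over an independent $Y(1)$, that some witness consists of one point of $H^+\setminus T$ and at most $j-1$ points of $Y(1)$. Then $f(H^+)\le P_{j-1}(A\cup H^+,v)$.

Assigning each point of a sample $Y(1)$ to $H^+$ with probability $\varepsilon$ shows that $\mathbb Ef\ge\varepsilon(1-\varepsilon)^{j-1}\alpha/2\ge8\eta$. Adding one point increases $f$ by at most $\eta$. Since $f$ is a coverage function, $\sum_{o\in H^+}(f(H^+)-f(H^+-o))\le f(H^+)$. The Poincaré inequality and the Mecke formula now give $\operatorname{Var}f\le\eta\,\mathbb Ef$. By Chebyshev's inequality, $f\ge4\eta$ with probability at least $1/2$.

*Case 3: neither case holds.* Then $Y(1)$ contains a witness inside $T$ with probability at least $\alpha/2$, and $\alpha/2\le y(T)<1/\varepsilon$. Counting witnesses in expectation shows that $j$ independent uniform points of $T$ form a witness with probability at least $2q$.

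Let $J$ consist of $j-1$ such points, and let $Q(J)$ be the set of $o\in T$ for which $J+o$ is a witness. Then $y(Q(J))\ge q\,y(T)$ with probability at least $q$.

Suppose first that $A\cup Z\cup H\cup J$ spans $v$ with probability at least $q/2$ over $H$ and $J$. Then, with probability at least $q/4$ over $H$, it does so with probability at least $q/4$ over $J$. For such an $H$,

$$P_{j-1}(A\cup Z\cup H,v)\ge(q/4)\Pr[\mathrm{Poisson}(\alpha/2)\ge j-1].$$

We take $\alpha'$ to be at most the right-hand side. One of the $m$ copies in $H^+$ is of this kind with probability at least $1-1/e$.

Otherwise, with probability at least $q/2$, we have $y(Q(J))\ge q\,y(T)$ while $A\cup Z\cup H\cup J$ does not span $v$. The cheaper half of $Q(J)$ is then responsible, with $H\cup J$ in place of $H$. So there is a set $T'\subseteq T$ of mass at least $q^2y(T)/8\ge q^2\alpha/16$, each point of which is responsible for $H\cup J$ with probability at least $q^2/8$.

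The number $N=|H\cap T|$ is Poisson with mean $\mu\in[\varepsilon\alpha/(2m),1]$. For any event $\mathcal E$, the Mecke formula and the Cauchy–Schwarz inequality give

$$\Pr[H\cup J\in\mathcal E]\le\mu^{1-j}\big(\Pr[H\in\mathcal E]\;\mathbb EN^{2j-2}\big)^{1/2}.$$

Hence $T'\subseteq M$ for a small enough constant $\zeta$. Then $R$ meets $T'$ with probability at least $1-1/e$. □

**Lemma 5.** *Lemma 4 remains true, for a larger $\tau$, with the conclusion $\Pr[v_k\in\mathrm{cl}(A_k\cup Z\cup R)\mid Z]\ge1-\delta$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let $t=\lceil\log_2(2/\delta)\rceil$. Apply Lemma 4 with $\delta/(2t)$ and a sample $Z_1$. Let $R_1$ be the union of $t$ copies of its random set, independent given $Z_1$. For each $k$, we then have $P_{j-1}(A_k\cup Z_1\cup R_1,v_k)\ge\alpha'$ with conditional probability at least $1-\delta/2$.

Given $Z_1$ and $R_1$, the pairs $(A_k\cup Z_1\cup R_1,v_k)$ for which this holds form a chain. Apply the induction hypothesis to it, with $\delta/2$ and an independent sample $Z_2$, to obtain $R_2$. Take $Z=Z_1\cup Z_2$ and $R=R_1\cup R_2$. □

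**Theorem 1.** *Fix $h$. For networks with no $K_h$ minor, a feasible set of sources of expected cost $O(\mathrm{opt}_{FC})$ can be found in expected polynomial time.*

*Proof.* We work in rounds, and reset the cost of each source to zero once it is bought. We stop when the zero-cost sources are feasible. Before that, inequality (1) for the set of zero-cost sources shows that the current LP value $z$ is at least 1.

For $L=1,2,4,\dots$, run the ellipsoid method [12] on the system consisting of (1), $0\le y\le1$ and $w\cdot y\le L$. Use Algorithm 1 in place of a separation oracle, in the manner of [7]. Each run either proves that the system is infeasible or reaches a point $y$ for which Algorithm 1 returns a set $P$. We thus obtain such a point with $w\cdot y\le2z$.

The free nodes, each paired with the set $A$ to which it was added, form a chain. Apply Lemma 5 to this chain with $j=\kappa$, $\alpha=\theta/2$ and $\delta=1/8$. Buy $P\cup Z$. By Lemma 2, its expected cost is $O(z)$. The set $R$ is used only in the analysis.

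Let $a_1,a_2,\dots$ be the nodes of $V$ in the order in which Algorithm 1 added them. For every $A\supseteq P\cup Z$,

$$D(A\cup R)=\sum_k g(a_k\mid A\cup R\cup\{a_1,\dots,a_{k-1}\}).$$

Given $Z$, each term vanishes with probability at least $1/2$. It never exceeds the corresponding term of $D(A)$. By (F2) and (F1), the next LP has a solution of cost at most $2\,\mathbb E[w(R)\mid Z]$, whose expectation is at most $z/2$. So the expected costs of the rounds are bounded by a geometric series, and the expected number of rounds is $O(\log(2+w(F)))$. □

## 4 Minor-Free Source Location with Linear Shipping Costs

With shipping costs, we replace the set $A$ by a vector of *prices* $p\ge0$. Let $C(p)$ be the minimum cost of a flow when, in addition to the shipping costs, each unit of supply at $v$ costs $p_v$. Let $p^J$ be obtained from $p$ by setting the prices on $J$ to zero. Following the formulation of submodular optimization by Nemhauser & Wolsey [18], we use

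$$\begin{aligned}\mathrm{opt}_{SC}:=\min\ &w\cdot y+z&&&&\text{(SC-P)}\\ \text{s.t. }&z+\sum_{s\in F}\big(C(p)-C(p^{\{s\}})\big)y_s\ge C(p)&&\forall p\in\mathbb Z_{\ge0}^V&&(7)\\&y,z\ge0.\end{aligned}$$

By LP duality, $C(p)$ is the maximum over $0\le\pi\le p$ of the supermodular function

$$\Phi(\pi)=\sum_vd_v\pi_v-\sum_{(a,v)\in E}u_{av}(\pi_v-\pi_a-c_{av})^+.$$

Let $\pi(p)$ be the least maximizer. It is integral when $p$ is. For a scalar $a\ge0$,

$$p'\le p+a\quad\Longrightarrow\quad\pi(p')\le\pi(p)+a.\tag{8}$$

To see this, note that adding a constant to all coordinates changes $\Phi$ by a constant. So $\pi(p)+a$ maximizes $\Phi$ between $a$ and $p+a$, and its coordinatewise maximum with $\pi(p')$ is no better. By supermodularity, their coordinatewise minimum is optimal for $p'$.

Integer prices up to a bound $\Pi$ fit into the framework of Section 2 through a standard layered construction [13]. Create nodes $(v,\ell)$ with demand $d_v$, for $0\le\ell<\Pi$. Add uncapacitated arcs from $(v,\ell)$ to $(v,\ell+1)$. For each $(a,v)\in E$, add arcs of capacity $u_{av}$ from $(a,\ell)$ to $(v,\ell+c_{av})$, whenever both nodes exist. The sets with finite $\varphi$ are those of the form $X(p)=\{(v,\ell):\ell\ge p_v\}$, and $\varphi(X(p))=\Pi\,d(V)-\Phi(p)$. Hence

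$$D(X(p))=C(p),\qquad\mathrm{cl}(X(p))=X(\pi(p)).$$

Opening $s$ corresponds to adding the node $(s,0)$, so (7) is valid by submodularity. The layered network is large and need not exclude a minor. We use it only in the analysis.

The next lemma holds in every network. It turns partial relief of the demand into exact spanning of fixed nodes. Set $\theta_0=1/480000$ and $b=16/\theta_0$.

**Lemma 6.** *Let $R$ be a random set of nodes with $\mathbb E\,D(A\cup R)\le D(A)/2$, and let $R_1,\dots,R_b$ be independent copies. Let $A^+$ be the set of nodes spanned by $A\cup R_1\cup\dots\cup R_b$ with probability at least $\theta_0$. Then $D(A^+)\le(1-1/500)D(A)$.*

*Proof.* Assume $D(A)>0$, and scale so that $D(A)=1$. Apply Lemma 1 to $\mathrm{cl}(A)$, and work outside this set. Below, the closure of $J$ means $\mathrm{cl}(A\cup J)\setminus\mathrm{cl}(A)$. Its exit capacity is at most 1. Let $\Psi_a$ be a maximum packing from $R_a$, chosen by a fixed rule. Its expected weight is at least $1/2$.

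Let $X$ be the closure of $R_1\cup\dots\cup R_{16}$. Let $X'$ be the closure of $R_1\cup R_{17}\cup\dots\cup R_{31}$. For $a\le16$ and an exit $e$ of $X$, let $x_a(e)$ be the weight of the paths of $\Psi_a$ whose first run in $X$ ends at $e$. Call $e$ *shared* if it is a node of $X'$ or an arc with its tail in $X'$.

Every path of $\Psi_1$ starts in $X\cap X'$, and one of its two first runs is contained in the other. By symmetry, the sum of $x_1(e)$ over the shared exits has expectation at least $1/4$.

Call $e$ *thin* if $\sum_{a\le16}x_a(e)$ is less than twice its capacity. This notion is symmetric in $R_1,\dots,R_{16}$. So the sum of $x_1(e)$ over the thin exits has expectation at most $1/8$. At every other exit, $\sum_{a=2}^{16}x_a(e)\ge x_1(e)$. It follows that the paths of $\Psi_2$ that meet $X'$ have expected weight at least $1/120$.

Now $X'$ is independent of $\Psi_2$. So in the fixed packing $\mathbb E\Psi_2$, the paths that meet $X'$ with probability at least $1/240$ have weight at least $1/240$.

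Consider such a path that avoids $A^+$. Each of its nodes is its first node in $X'$ with probability less than $\theta_0$. We can therefore find 1000 disjoint segments, each of which contains this first node with probability at least $\theta_0$.

The closure $X^*$ of $R_1\cup\dots\cup R_b$ contains $1/\theta_0$ independent copies of $X'$. With probability at least $1-1/e-\theta_0\ge1/2$, it meets a given segment but misses that segment's last node. So the path has at least 500 runs in $X^*$ in expectation, and such paths have total weight at most $1/500$.

Thus the paths that meet $A^+$ have weight at least $1/240-1/500\ge1/500$. Their final portions form a packing from $A^+$. □

We may assume that no solution costs zero. Then $\mathrm{opt}_{SC}\ge1$, by (7) with price 0 on the zero-cost sources and price 1 elsewhere. Fix an integer budget $L\ge1$ and set $\Pi=37L+c(E)+1$.

A *list* is a finite multiset of subsets of $F$, and its *cost* is the average opening cost of its members. A *tuple* is a sequence of $b$ members of the list, identified with their union.

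**Algorithm 2:** Price Descent, given a list, a set $S\subseteq F$ and a target

```
p ← 0 on S, and Π elsewhere
while C(p) > target do
    if the average of C(p^R) over the list exceeds C(p)/2 then fail
    simultaneously for all v:
        p_v ← the least ℓ such that π_v(p^J) ≤ ℓ
               for at least a θ_0 fraction of all tuples J
succeed
```

Prices never increase. In the layered network, an iteration replaces $A=X(p)$ by $A^+$. By Lemma 6, the number of iterations is polynomial.

**Lemma 7.** *In expected polynomial time, one can either certify that $L<\mathrm{opt}_{SC}$, or find a list of cost at most $8L$ on which Algorithm 2 succeeds with $S=\emptyset$ and target $8L$.*

*Proof.* Run the ellipsoid method on the system consisting of $0\le y\le1$, $w\cdot y\le L$, and (7) with $z=L$ and $p\le\Pi$. As in (F1), the bounds $y\le1$ lose nothing. So the system is feasible if $L\ge\mathrm{opt}_{SC}$.

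At a point $y$, draw a list of polynomially many independent samples $Y(4)$, and redraw it if its cost exceeds $8L$. There are $(\Pi+1)^{|V|}$ price vectors. By Hoeffding's inequality, with high probability the list estimates $\mathbb E\,C(p^{Y(4)})$ within $0.1\,C(p)$ for all of them. Run Algorithm 2, and stop if it succeeds.

If it fails at $p$, then $C(p)>8L$. Moreover, the function $f(\tau)=\mathbb E\,C(p^{Y(\tau)})$ is at least $0.4\,C(p)$ on $[0,4]$. For the prices $p^{Y(\tau)}$, the right side of (7) minus its left side has expectation $f(\tau)-L+f'(\tau)$. The integral of this over $[0,4]$ is at least $(1.6-0.5-0.6)C(p)=C(p)/2$. The difference itself never exceeds $C(p)$. So a uniform $\tau$ and a sample $Y(\tau)$ give a violated inequality with probability at least $1/8$. If this trial finds none, we repeat the step at $y$. □

We call the list of Lemma 7 the *long list*. Once we have a solution of moderate shipping cost, a much shorter list is enough.

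**Lemma 8.** *Suppose that $S$ can serve all demand at shipping cost at most $\rho L$, where $\rho\ge1$. Given the long list, one can find in expected polynomial time a list of $K=\lceil32\ln(4\rho)\rceil$ sets, of cost $O(L)$, on which Algorithm 2 succeeds with $S$ and target $36L$.*

*Proof.* Consider the successful run on the long list, and let $\bar p$ be its final prices. Order the nodes $a_1,a_2,\dots$ of $X(\bar p)$ by the iteration in which they entered, and write $A_k=\{a_1,\dots,a_{k-1}\}$. A random tuple of the long list, together with $A_k$, spans $a_k$ with probability at least $\theta_0$.

Let each member of the new list be the union of $3/\theta_0$ independent random tuples. Together with $A_k$, it fails to span $a_k$ with probability at most $e^{-3}<1/8$. Call $k$ *bad* if more than $K/4$ members fail. By Hoeffding's inequality, this has probability at most $e^{-K/32}\le1/(4\rho)$.

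Let $p_0$ be the initial prices for $S$. The numbers $g(a_k\mid X(p_0)\cup A_k)$ sum to at most $C(p_0)\le\rho L$. So with probability at least $3/4$, their sum over the bad $k$ is at most $L$. With probability at least $3/4$, the new list has cost at most $96bL/\theta_0$.

Suppose that both events occur. For any integer vector $p\le p_0$ and any member $R$,

$$C(p^R)\le C(\bar p)+\sum_kg(a_k\mid X(p^R)\cup A_k).$$

Averaged over the list, the right-hand side is at most $8L+C(p)/4+L$. This is at most $C(p)/2$ whenever $C(p)\ge36L$, so Algorithm 2 succeeds. We redraw the list until the cost bound holds and the run succeeds. □

The next lemma connects the prices to the free-shipping problem. Its point is that the whole descent is certified by a single cheap flow for each tuple.

**Lemma 9.** *Suppose that Algorithm 2 succeeds on a list of $K$ sets of cost $O(L)$, with a set $S$ and target at most $36L$. Then one can compute, in time polynomial in $K$ and the input length, integer capacities $u'\le u$ such that*

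$$c\cdot u'\le37L\min\{|E|,K^b\},$$

*and such that* (FC-P) *has value $O(L)$ for the capacities $u'$ when the sources in $S$ cost nothing.*

*Proof.* Let $p^{(0)},\dots,p^{(m)}$ be the successive prices. Let $t(v)$ be the last iteration that lowered the price of $v$, or 0 if there was none. Set $\varepsilon=1/((m+1)d(V))$ and

$$q_v=p^{(m)}_v+\varepsilon\,t(v).$$

Then $C(q)\le37L$. For each tuple $J$, let $x^J$ be an integral optimal flow for the prices $q^J$. Let $u'_e=\max_Jx^J_e$. Each $x^J$ has shipping cost at most $37L$, which gives the bound on $c\cdot u'$.

Call $J$ *good* for a node $v\notin S$ if $q_v=\Pi$ or $\pi_v(q^J)<q_v$. At least a $\theta_0$ fraction of the tuples are good for each such $v$. This is clear if $t(v)=0$, so let $t=t(v)\ge1$. Any price that was lowered in iteration $t$ or later fell by at least 1. Hence $q\le p^{(t-1)}+\varepsilon(t-1)$. By (8) and the update rule, a $\theta_0$ fraction of the tuples satisfy

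$$\pi_v(q^J)\le p^{(m)}_v+\varepsilon(t-1)<q_v.$$

Let $D'$ be the function $D$ for the capacities $u'$, and fix $A\supseteq S$. Among the flows $x\le u'$ whose total supply outside $A$ is $D'(A)$, choose one that minimizes $c\cdot x+\sum_{v\notin A}q_v\sigma_v$. Here $\sigma_v$ denotes the supply at $v$.

Given $J$, decompose $x^J-x$ conformally into cycles and simple paths. Each path runs from a node where $x^J$ has the larger supply to a node where it has the smaller one. Adding any of these paths to $x$ keeps it a flow within $u'$.

Let $v\notin A\cup J$, and suppose that $J$ is good for $v$. Then $x^J$ has no supply at $v$. This follows from integrality if $q_v=\Pi$, and from complementary slackness otherwise. So the paths ending at $v$ carry $\sigma_v$ in total.

We claim that all these paths start in $A\cup J$. Suppose that one of them, $\gamma$, starts at $a\notin A\cup J$. Write $c(\gamma)$ for its cost, with reversed arcs counted negatively. By the choice of $x$,

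$$q_a+c(\gamma)\ge q_v.$$

Also, $x^J$ has positive supply at $a$. If $q_v=\Pi$, this gives $q_a+c(\gamma)\le37L+c(E)<q_v$. Otherwise, complementary slackness along $\gamma$ gives $q_a+c(\gamma)\le\pi_v(q^J)<q_v$. Both are contradictions, so the claim holds.

Adding the paths for all such $v$ to $x$ shows that $D'(A\cup J)$ is at most the sum of $\sigma_v$ over the nodes $v\notin A$ for which $J$ is not good. For a random tuple, we get $\mathbb E\,D'(A\cup J)\le(1-\theta_0)D'(A)$. By (F2) and (F1), the value of (FC-P) is at most $\mathbb E\,w(J)/\theta_0=O(L)$. □

**Algorithm 3:** Source Location with Shipping Costs

```
for L = 1, 2, 4, ... apply Lemma 7, until it gives the long list
S ← ∅
for each phase do
    in the first phase, take the long list;
        in later phases, take a list for S from Lemma 8
    compute u' by Lemma 9
    apply Theorem 1 with capacities u', and with S at no cost
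    add the resulting sources to S
open S and send a minimum-cost flow from it
```

Let $\log^{(k)}n$ be the $k$-fold iterate of $n\mapsto\max\{1,\log_2n\}$.

**Theorem 2.** *Fix $h$, and suppose that $G$ has no $K_h$ minor. For $1\le k\le\log^*n$, Algorithm 3 with $k+2$ phases runs in expected polynomial time and returns a feasible solution. Its expected opening cost is $O(k)\cdot\mathrm{opt}_{SC}$, and its shipping cost is $O(\log^{(k)}n)\cdot\mathrm{opt}_{SC}$. In particular, for $k=\log^*n$ its expected total cost is $O(\log^*n)\cdot\mathrm{opt}_{SC}$.*

*Proof.* The budget satisfies $L\le2\,\mathrm{opt}_{SC}$. Reducing capacities creates no new minor. So by Lemma 9 and Theorem 1, each phase opens sources of expected cost $O(L)$.

After phase $i$, the set $S$ can serve all demand within the capacities $u'$ of that phase. The shipping cost is then at most $c\cdot u'\le\rho_iL$, where

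$$\rho_1=37n,\qquad\rho_{i+1}=37\lceil32\ln(4\rho_i)\rceil^b.$$

For a large enough absolute constant $M$, induction gives $\rho_{i+1}\le M(\log^{(i)}n)^b$ for all $i\ge1$. Therefore $\rho_{k+2}=O(\log^{(k)}n)$. □

**Corollary 1.** *The guarantee $O(\log^*n)$ for fixed $h$ also holds when each source has an arbitrary nondecreasing production cost, provided that this cost is integer-valued, is zero at zero, and can be evaluated in polynomial time for integer quantities. Here $n$ is replaced by the input length. In particular, it holds for single-item lot-sizing in a serial supply chain with any number of stages, with time-dependent hard capacities on production, transport and storage, and with linear transport, holding and backlogging costs.*

*Proof.* Let $0=t_0<t_1<\cdots$ be zero and the powers of two, up to the first one that covers the cost of producing $d(V)$ units at $s$. Attach a directed path $s_0\to s_1\to\cdots\to s$ with no shipping costs, and use its new nodes as sources in place of $s$. Opening $s_j$ costs $t_j$. The arc leaving $s_j$ has capacity equal to the largest quantity, up to $d(V)$, that can be produced at cost at most $t_j$. This models the production cost within a factor of 2. For $h\ge3$, it creates no $K_h$ minor.

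The lot-sizing network is a grid of stages and periods with pendant sources, so it is planar. □
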